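# Bandits with Knapsacks and Imperfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial Bandits with Knapsacks with per-iteration budget $\rho$ and a prediction of the best fixed strategy. For a parameter $\pi\in(0,1)$, Drago, Celli and Eliáš obtained competitive ratio $(\pi+(1-\pi)\rho)^{-1}$ when the prediction is exact and $1/((1-\pi)\rho)$ otherwise. We strengthen their theorem to a guarantee that depends on the total variation error $\eta$ of the prediction. With bandit feedback and without knowing $\eta$, our algorithm achieves ratio
$$\max\Big\{\frac1{\pi+(1-\pi)\rho},\ \frac{\eta}{(1-\pi)\rho}\Big\}$$
up to a factor $2+2\rho$, for all $\eta$ simultaneously. The factor can be made arbitrarily close to 1 outside a window of errors of order $\rho$. We prove a matching lower bound, including the leading constant. We also characterize all achievable dependences of the ratio on the error. The characterization is exact for consistency and robustness, and tight up to a factor 8 in the error in between.

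## 1 INTRODUCTION

*Bandits with Knapsacks* (BwK) asks a learner to collect reward over $T$ rounds while drawing on $m$ resources, each with budget $B=\rho T$ [Badanidiyuru et al., 2018]. When an adversary chooses the rewards and costs, sublinear regret is impossible [Immorlica et al., 2022]. For constant $\rho$, one can still collect a $\rho$ fraction of the reward of the best fixed strategy [Castiglioni et al., 2022].

Drago et al. [2024] gave the learner a prediction $\xi^A$ of that strategy. For $\pi\in(0,1)$, write
$$\kappa:=\pi+(1-\pi)\rho,\qquad r:=(1-\pi)\rho .$$
Their main theorem gives competitive ratio $1/\kappa$ if $\xi^A$ is exactly optimal, and $1/r$ in every other case. Since $1/r>1/\rho$, the guarantee for an inexact prediction is worse than the guarantee for no prediction at all. A probability vector fitted to data is rarely exact, so we ask: *how much is an imperfect prediction worth in adversarial BwK?*

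### 1.1 OUR RESULTS

Let $\eta\in[0,1]$ be the total variation distance from $\xi^A$ to the nearest best fixed strategy. Drago et al. measure error in total variation in their stochastic results, but give no error-dependent bound for adversarial inputs. Define
$$R(\eta):=\max\{1/\kappa,\ \eta/r\},\qquad \eta_0:=r/\kappa ,$$
so that the two terms of $R$ meet at $\eta_0$.

**Theorem 1.1.** *Let $\pi,\delta\in(0,1)$, $\theta\in[0,1]$ and $\Gamma:=\min\{1+4\sqrt\theta,\ 2+2\rho\}$. There is an algorithm for the adversarial setting with bandit feedback which does not know $\eta$ and, with probability at least $1-\delta$, has competitive ratio*

- *$\Gamma\cdot R(\eta)$, if $\eta\le\theta\eta_0$ or $\eta\ge\eta_0/\theta$;*
- *$\Gamma\cdot\min\{1/r,\ 1/(\theta\kappa)\}$, otherwise.*

*The additive loss is $O(\rho^{-1}\sqrt{nT\log(nmT/\delta)})$, where $n$ is the number of actions. We read $1/0$ as $\infty$.*

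Three choices of $\theta$ show what the theorem gives.

- With $\theta=0$, we recover the main theorem of Drago et al. [2024].
- With $\theta=1$, the ratio is $(2+2\rho)R(\eta)$ for every $\eta$. For $\pi=1/2$ this is $O(1+\eta/\rho)$, where the previous bound is $2/\rho$ for every $\eta>0$.
- With $\theta=\sqrt\rho$, fixed $\pi$ and $\rho\to0$, the ratio is $(1+o(1))R(\eta)$ for $\eta=0$ and for all $\eta\ge\sqrt\rho/\pi$. Consistency (the ratio at $\eta=0$) and robustness (the worst-case ratio) are asymptotically unchanged, while the ratio at error $\eta$ improves by the factor $1/\eta$.

The function $R$ cannot be improved.

**Theorem 1.2.** *Let $\rho,\pi\in(0,1)$ and $\eta\in(0,1]$. Even with full feedback and one resource, an algorithm that is $1/\kappa$-competitive with perfect predictions cannot guarantee a ratio below $\eta/r$ for all predictions with error at most $\eta$.*

At $\eta=1$, this shows that the trade-off of Drago et al. is exactly optimal, closing the constant-factor gap in their lower bound. Some loss $\Gamma>1$ in Theorem 1.1 is also necessary. Any algorithm that meets both of their guarantees exactly has ratio $1/r$ at arbitrarily small positive errors (Corollary 4.3).

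Our last result describes the whole trade-off. A *profile* is a non-increasing function $\psi:[0,1]\to[0,1]$. It is *achievable* if some algorithm always has expected reward at least $\psi(\eta)\mathrm{OPT}-o(T)$. Let $D:=1/\rho-1$ and
$$P_\psi(d):=\int_0^d\psi\quad(0\le d\le1),\qquad P_\psi(d):=d\int_0^{1/d}\psi\quad(d\ge1).$$
We call $\psi$ *admissible* if
$$\psi(0)+D\,u\,\psi(u)\le1\quad\text{for all }u\in[0,1],\tag{A1}$$
$$\psi(0)+P_\psi(d)+(D-d)\,\psi(1)\le1\quad\text{for all }d\in[0,D].\tag{A2}$$

**Theorem 1.3.** *Let $\rho\in(0,1)$. Every profile that is achievable with full feedback is admissible. Conversely, if $\psi$ is admissible, then $\psi_8(u):=\psi(\min\{1,8u\})$ is achievable with bandit feedback, with high probability and with the additive loss of Theorem 1.1.*

Note that $\psi_8$ has the same consistency and robustness as $\psi$.

Our algorithm competes with every strategy that has not yet exhausted its budget, after scaling each strategy down according to its distance from the prediction. The main difficulty is to bound the cost of following so many strategies at once. Two strategies close to $\xi^A$ can spend on different actions and stop at very different times. Lemma 3.5 bounds this cost by a quantity that does not depend on $n$ or $\xi^A$.

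**Organization.** Section 3 presents the algorithm and proves the upper bounds. Section 4 proves the lower bounds and derives consequences of Theorem 1.3.

### 1.2 RELATED WORK

**Bandits with Knapsacks** For general budgets, Immorlica et al. [2022] obtained ratio $O(m\log T)$, which Kesselheim and Singla [2020] improved to $O(\log m\log T)$. Like Castiglioni et al. [2022] and Drago et al. [2024], we fix $\rho$ and let $T$ grow. Our algorithm uses entropic mirror descent with projections onto moving sets, as Bernasconi et al. [2024] do for bandits with constraints. It also uses the implicit-exploration estimator of Kocák et al. [2014] and Neu [2015]. Lemma 3.3 follows their arguments. Our lower bounds use rewards that grow from epoch to epoch until the input ends without warning, a device found in Balseiro and Gur [2019] and Immorlica et al. [2022].

**Learning-augmented online algorithms** Consistency and robustness were formalized by Lykouris and Vassilvitskii [2018]. The closest work to ours is Drago et al. [2024], whose algorithm randomly assigns each round to the prediction or to a worst-case algorithm. Other work on budgeted problems uses predictions of demand [Lyu and Cheung, 2023] or of shadow prices [An et al., 2024]. We borrow the notion of a profile from Elenter et al. [2024]. They showed that Pareto-optimal algorithms for one-way trading are *brittle*, meaning that they fall back to their worst-case ratio under arbitrarily small errors. Benomar and Perchet [2025] study similar trade-offs for other online problems.

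## 2 PRELIMINARIES

There is a set $A$ of $n$ actions, including a void action $\varnothing$ whose costs are always zero. A strategy is an element of $\Xi:=\Delta(A)$, and we identify actions with point masses. An oblivious adversary fixes rewards $f_t:A\to[0,1]$ and costs $c_{t,j}:A\to[0,1]$ for $t\in[T]$ and $j\in[m]$. In round $t$ the learner plays $x_t\in A$. With bandit feedback it sees only the reward and costs of $x_t$; with full feedback it sees those of all actions. Its total reward REW counts the rounds before the first one in which some budget is exceeded.

For $z:A\to\mathbb R$ and $v\in\mathbb R^A$, we write $z(v):=\sum_a v(a)z(a)$. Cumulative costs are $C_{t,j}:=\sum_{i\le t}c_{i,j}$. We will often use the identity $\kappa+Dr=1$.

**Benchmark** The value of a strategy $\xi$ is
$$V(\xi):=\sum_{t\le\tau(\xi)}f_t(\xi),\qquad \tau(\xi):=\max\{t\le T: C_{t,j}(\xi)\le B\text{ for all }j\},$$
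and $\mathrm{OPT}:=\max_\xi V(\xi)$. The maximum exists because $V$ is upper semicontinuous. An algorithm is $\alpha$-competitive if its reward is at least $\mathrm{OPT}/\alpha-o(T)$.

Here a strategy is stopped according to its expected costs. Drago et al. define the stopping time through realized costs, and we denote the resulting expected reward by $V'(\xi)$. We prove the upper bounds for both $V$ and $V'$, and the lower bounds for $V$.

**Prediction error** Let $\mathrm{err}(\xi):=\frac12\|\xi-\xi^A\|_1$. The error $\eta$ is the least value of $\mathrm{err}(\xi^*)$ over optimal strategies $\xi^*$. Competitive ratios and achievability refer to all finite action sets and all predictions. The $o(T)$ term may depend on $n,m,\rho$ and $\xi^A$, but not on the rewards and costs.

**Projections** We use the following consequence of the Pythagorean inequality for relative entropy.

**Proposition 2.1** (Csiszár [1975])**.** *Let $K\subseteq\Xi$ be nonempty, closed and convex, and let $q\in\Xi$ satisfy $\mathrm{KL}(v\|q)<\infty$ for all $v\in K$. If $p$ minimizes $\mathrm{KL}(\cdot\|q)$ over $K$, then $\mathrm{KL}(v\|p)\le\mathrm{KL}(v\|q)$ for all $v\in K$.*

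## 3 ADVERSARIAL SETTING

We first reduce the online problem to a deterministic inequality about a single resource. A *trace* is a sequence $(c_t,\xi_t)_{t\le T}$, with $c_t:A\to[0,1]$, $c_t(\varnothing)=0$ and $\xi_t\in\Xi$, such that
$$C_t(\xi_t)\le B\quad\text{for every }t,\qquad\text{where }C_t:=\textstyle\sum_{i\le t}c_i .$$
Thus $\xi_t$ may be any strategy that, had it been played from the start, would still be within budget after round $t$. The *load* of a profile is
$$\Lambda(\psi):=\sup_{\text{traces}}\ \frac1B\sum_{t=1}^T\psi(\mathrm{err}(\xi_t))\,c_t(\xi_t).$$
Section 3.1 achieves every profile of load at most 1. Sections 3.2 and 3.3 bound the load.

### 3.1 BANDIT-FEEDBACK ALGORITHM

Set
$$L:=\ln\frac{4nmT}{\delta},\qquad\gamma:=\sqrt{\frac L{nT}},\qquad\mathcal E:=\sqrt{nTL},\qquad\lambda:=1-\frac{8\mathcal E}B .$$
Then $\mathcal E=L/\gamma=\gamma nT\ge1$. We assume $8\mathcal E<B$, since otherwise Theorem 3.4 below is trivial. The *scaled copy* of a strategy $\xi$ is
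$$\xi^\downarrow:=\lambda\psi(\mathrm{err}(\xi))\,\xi+\big(1-\lambda\psi(\mathrm{err}(\xi))\big)\,\varnothing .$$
Let $\ell_t:=1-f_t$. When $x_t$ is drawn from $p_t$, we estimate each $z_t\in\{\ell_t,c_{t,1},\dots,c_{t,m}\}$ by
$$\hat z_t(a):=\frac{z_t(a)\,\mathbf 1[x_t=a]}{p_t(a)+\gamma},$$
and we put $\hat C_{t,j}:=\sum_{i\le t}\hat c_{i,j}$.

> **Algorithm 1:** Adversarial setting, bandit feedback
>
> **Input:** $\xi^A,\psi,\delta,B,T$. Let $q_1$ be uniform on $A$.
>
> **for** $t=1,\dots,T$ **do**
> 1. $\Xi_t\leftarrow\{\xi\in\Xi:\hat C_{t-1,j}(\xi)\le B+2\mathcal E\text{ for all }j\}$;
> 2. $K_t\leftarrow$ the closed convex hull of $\{\xi^\downarrow:\xi\in\Xi_t\}$;
> 3. $p_t\leftarrow\arg\min_{p\in K_t}\mathrm{KL}(p\|q_t)$;
> 4. play $x_t\sim p_t$ and observe its reward and costs;
> 5. let $q_{t+1}\in\Xi$ be proportional to $p_t(a)\exp(-\gamma\hat\ell_t(a))$.

The sets $K_t$ decrease and contain $\varnothing$, and $q_{t+1}$ has the same support as $p_t$. By induction and Proposition 2.1, $\mathrm{KL}(v\|q_t)$ is finite for all $v\in K_t$, so Step 3 is well defined. We analyze the run that continues for all $T$ rounds regardless of the budgets, and show that it respects them with high probability.

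The estimates are biased downwards, so $\Xi_t$ may contain strategies that ran out of budget long ago. We deal with this by applying the load bound to the *damped costs*
$$\tilde c_{t,j}(a):=\frac{p_t(a)}{p_t(a)+2\gamma}\,c_{t,j}(a),\qquad \tilde C_{t,j}:=\sum_{i\le t}\tilde c_{i,j}.$$

**Lemma 3.1.** *With probability at least $1-\delta$, the following hold for all $a\in A$, $j\in[m]$ and $\tau\le T$:*

*(a)* $\ \sum_{t\le\tau}\hat\ell_t(a)\le\sum_{t\le\tau}\ell_t(a)+\mathcal E$;

*(b)* $\ \tilde C_{\tau,j}(a)-\mathcal E\le\hat C_{\tau,j}(a)\le C_{\tau,j}(a)+\mathcal E$;

*(c)* $\ \sum_{t\le T}c_{t,j}(x_t)\le\sum_{t\le T}c_{t,j}(p_t)+\mathcal E$.

*Proof.* Fix $a$ and one of the sequences $z_t$, and condition on the history before round $t$. Write $p=p_t(a)$, $z=z_t(a)$ and $y=\gamma z/(p+\gamma)$. If $p>0$, then $y\le\frac{\gamma z/p}{1+\gamma z/p}\le\ln(1+\gamma z/p)$. Hence, also when $p=0$,
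$$\mathbb E\,e^{\gamma\hat z_t(a)}=1-p+pe^y\le e^{\gamma z}.$$
Moreover, $1-e^{-y}\ge\frac y{1+y}\ge\frac{\gamma z}{p+2\gamma}$, so
$$\mathbb E\,e^{-\gamma\hat z_t(a)}=1-p(1-e^{-y})\le\exp\Big(-\gamma\frac{pz}{p+2\gamma}\Big).$$
It follows that $\exp(\gamma\sum_{t\le\tau}(\hat z_t(a)-z_t(a)))$ and $\exp(\gamma(\tilde C_{\tau,j}(a)-\hat C_{\tau,j}(a)))$ are nonnegative supermartingales in $\tau$, starting at 1. By Ville's inequality, each ever exceeds $e^L=e^{\gamma\mathcal E}$ with probability at most $e^{-L}$.

By the Azuma–Hoeffding inequality, (c) fails for a given $j$ with probability at most $e^{-2\mathcal E^2/T}\le e^{-L}$. A union bound over these $n+2nm+m\le4nm$ events finishes the proof. $\square$

**Lemma 3.2** (Budget)**.** *If $\Lambda(\psi)\le1$, then on the event of Lemma 3.1 no budget is exceeded.*

*Proof.* Fix $j$. By (b), every $\xi\in\Xi_t$ satisfies
$$\tilde C_{t,j}(\xi)\le\hat C_{t-1,j}(\xi)+\mathcal E+1\le B+4\mathcal E .$$
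Therefore $\big(\frac B{B+4\mathcal E}\tilde c_{t,j},\,\xi_t\big)_{t\le T}$ is a trace for every choice of $\xi_t\in\Xi_t$. Since $p_t\in K_t$,
$$\sum_t\tilde c_{t,j}(p_t)\le\lambda\sum_t\sup_{\xi\in\Xi_t}\psi(\mathrm{err}(\xi))\,\tilde c_{t,j}(\xi)\le\lambda(B+4\mathcal E)\le B-4\mathcal E .$$
For every action, $p_t(a)\big(c_{t,j}(a)-\tilde c_{t,j}(a)\big)\le2\gamma$. Replacing damped costs by true costs thus adds at most $2\gamma nT=2\mathcal E$. By (c), the realized cost is at most $B-\mathcal E$. $\square$

**Lemma 3.3** (Reward)**.** *On the event of Lemma 3.1, if $\xi\in\Xi$ and $\tau\in[T]$ satisfy $C_{\tau-1,j}(\xi)\le B+\mathcal E$ for all $j$, then*
$$\sum_{t\le\tau}f_t(x_t)\ge\lambda\psi(\mathrm{err}(\xi))\sum_{t\le\tau}f_t(\xi)-4\mathcal E .$$

*Proof.* By (b), $\xi\in\Xi_\tau$. Hence $v:=\xi^\downarrow$ belongs to $K_t$ for all $t\le\tau$. Let $S_t:=\sum_a\hat\ell_t(a)$. The definition of the estimator gives
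$$\hat\ell_t(p_t)=\ell_t(x_t)-\gamma S_t,\qquad\sum_ap_t(a)\hat\ell_t(a)^2\le S_t .$$
Using Proposition 2.1 and $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\begin{aligned}\mathrm{KL}(v\|q_{t+1})&=\mathrm{KL}(v\|p_t)+\gamma\hat\ell_t(v)+\ln\sum_ap_t(a)e^{-\gamma\hat\ell_t(a)}\\&\le\mathrm{KL}(v\|q_t)+\gamma\hat\ell_t(v)-\gamma\ell_t(x_t)+\tfrac32\gamma^2S_t .\end{aligned}$$
We sum over $t\le\tau$ and apply (a). Since $\mathcal E\le T/8$,
$$\sum_{t\le\tau}\big(\ell_t(x_t)-\ell_t(v)\big)\le\frac{\ln n}\gamma+\mathcal E+\tfrac32\gamma n(T+\mathcal E)\le4\mathcal E .$$
Finally, $f_t(v)\ge\lambda\psi(\mathrm{err}(\xi))f_t(\xi)$. $\square$

**Theorem 3.4.** *If $\Lambda(\psi)\le1$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{REW}\ge\psi(\mathrm{err}(\xi))\max\{V(\xi),V'(\xi)\}-13\mathcal E/\rho\qquad\text{for all }\xi\in\Xi .$$

*Proof.* Given $\xi$, let $\tau$ be the largest round allowed in Lemma 3.3, and let $W:=\sum_{t\le\tau}f_t(\xi)$. Clearly $V(\xi)\le W$.

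If $\tau<T$, then $C_{\tau,j}(\xi)>B+\mathcal E$ for some $j$. By Hoeffding's inequality, the realized cost of playing $\xi$ then exceeds $B$ by round $\tau$, except with probability $e^{-2nL}\le1/T$. So in all cases $V'(\xi)\le W+1$.

By Lemmas 3.2 and 3.3, $\mathrm{REW}\ge\psi(\mathrm{err}(\xi))W-(1-\lambda)T-4\mathcal E$. The claim follows because $(1-\lambda)T=8\mathcal E/\rho$. $\square$

### 3.2 BOUNDING THE LOAD

For a profile $g$, let $M(g):=\sup_{u\in[0,1]}u\,g(u)$. In a trace, we write $\eta_t:=\mathrm{err}(\xi_t)$.

**Lemma 3.5.** *Let $I$ be a set of $sB$ rounds of a trace. For every profile $g$ and every $h\ge0$,*
$$\frac1B\sum_{t\in I}g(\eta_t)c_t(\xi_t)\le g(0)+sM(g)+s\int_0^1(g-h)_++\sqrt{2s\int_0^1\min\{g,h\}^2}.$$

*Proof.* Let $\zeta_t:=\min\{\xi_t,\xi^A\}$, coordinatewise. Both $\xi_t-\zeta_t$ and $\xi^A-\zeta_t$ are nonnegative vectors of total mass $\eta_t$, and $C_t(\zeta_t)\le B$. In particular, $c_t(\xi_t)\le\eta_t+c_t(\zeta_t)$.

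For $\alpha\ge0$, let $I_\alpha:=\{t\in I:g(\eta_t)>\alpha\}$ and $Z_\alpha:=\sum_{t\in I_\alpha}c_t(\zeta_t)$. Then
$$\sum_{t\in I}g(\eta_t)c_t(\xi_t)\le|I|\,M(g)+\int_0^{g(0)}Z_\alpha\,d\alpha .\tag{3.1}$$
Let $e(\alpha)$ be the length of $\{u\in[0,1]:g(u)>\alpha\}$. Since $g$ is non-increasing, $\eta_t\le e(\alpha)$ for all $t\in I_\alpha$. We bound $Z_\alpha$ in two ways. Both bounds are trivial if $I_\alpha$ is empty, so let $\sigma$ be its last round.

*First bound.* For every $t$ we have $c_t(\zeta_t)\le c_t(\xi^A)\le c_t(\zeta_\sigma)+\eta_\sigma$. Summing over $I_\alpha$ gives
$$Z_\alpha\le C_\sigma(\zeta_\sigma)+|I|\,\eta_\sigma\le B+|I|\,e(\alpha).\tag{3.2}$$

*Second bound.* Fix $y\ge0$, and call action $a$ *heavy* in round $t$ if $C_t(a)>y$. Up to round $\sigma$, action $a$ accumulates cost at most $\min\{C_\sigma(a),y\}$ in the rounds where it is not heavy. Since $\zeta_t\le\xi^A$, the total contribution of non-heavy actions to $Z_\alpha$ is at most
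$$\sum_a\xi^A(a)\min\{C_\sigma(a),y\}\le C_\sigma(\zeta_\sigma)+\eta_\sigma y\le B+e(\alpha)y .$$
Heavy actions contribute at most their mass in each round. We take $y=\alpha B/\beta$, for a parameter $\beta>0$, and obtain
$$Z_\alpha\le B+\frac B\beta\,\alpha e(\alpha)+\sum_{t\in I}\sum_a\zeta_t(a)\,\mathbf 1\big[C_t(a)>\alpha B/\beta\big].\tag{3.3}$$
The integral of the last term over all $\alpha\ge0$ is $\sum_{t\in I}\beta C_t(\zeta_t)/B\le\beta|I|$.

We use (3.2) for $\alpha\ge h$ and (3.3) for $\alpha<h$. By Fubini's theorem,
$$\int_h^\infty e(\alpha)\,d\alpha=\int_0^1(g-h)_+,\qquad\int_0^h\alpha e(\alpha)\,d\alpha=\frac12\int_0^1\min\{g,h\}^2 .$$
Hence
$$\frac1B\int_0^{g(0)}Z_\alpha\,d\alpha\le g(0)+s\int_0^1(g-h)_++\frac1{2\beta}\int_0^1\min\{g,h\}^2+\beta s .$$
Taking the infimum over $\beta$ and substituting in (3.1) proves the lemma. $\square$

### 3.3 SMOOTHNESS, CONSISTENCY AND ROBUSTNESS

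For Theorem 1.1, define the non-increasing function
$$g_\theta(u):=\begin{cases}\kappa,&0\le u\le\theta\eta_0,\\ \theta r/u,&\theta\eta_0<u\le\eta_0,\\ \theta\kappa,&\eta_0<u\le\eta_0/\theta,\\ r/u,&u>\eta_0/\theta,\end{cases}$$
and let $\phi_\theta:=\max\{r,g_\theta\}$ on $[0,1]$. If $u\le\theta\eta_0$ or $u\ge\eta_0/\theta$, then $\phi_\theta(u)=1/R(u)$. Otherwise $\phi_\theta(u)\ge\max\{r,\theta\kappa\}$.

**Lemma 3.6.** $\Lambda(\phi_\theta)\le1+\min\{\theta,\rho\}+(1+\rho)\sqrt{\theta(2-\theta)}\le\Gamma$.

*Proof.* Fix a trace and let $X:=\frac1B\sum_t\phi_\theta(\eta_t)c_t(\xi_t)$. Let $I:=\{t:g_\theta(\eta_t)>r\}$ and $s:=|I|/B\le1/\rho$. The rounds outside $I$ contribute at most $r(D+1-s)$ to $X$. If $s\le1$, then $X\le r(D+1-s)+\kappa s\le Dr+\kappa=1$.

Suppose $s>1$. We apply Lemma 3.5 with $g:=g_\theta\mathbf 1[g_\theta>r]$ and $h:=\kappa$. Integrating the four pieces of $g_\theta$ gives $\int_0^\infty g_\theta^2=2\theta(2-\theta)\kappa r$. The square root in the lemma is therefore at most
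$$2\sqrt{\kappa r/\rho}\,\sqrt{\theta(2-\theta)}\le(\kappa+r/\rho)\sqrt{\theta(2-\theta)}=(1+r)\sqrt{\theta(2-\theta)} .$$
The remaining terms add up to
$$r(D+1-s)+\kappa+sM(g)=1+r-s\big(r-M(g)\big).\tag{3.4}$$
If $\theta\kappa>r$, then $r\le\min\{\theta,\rho\}$, and $M(g)\le r$ bounds (3.4) by $1+r$. If $\theta\kappa\le r$, then $g$ vanishes beyond $\eta_0$, so $M(g)\le\theta r$. Since $s>1$, (3.4) is then at most $1+\theta r\le1+\min\{\theta,\rho\}$.

As $r\le\rho$, this proves the first inequality of the lemma. The second follows from $\theta(2-\theta)\le\min\{1,2\theta\}$ and $\theta+2\sqrt{2\theta}\le4\sqrt\theta$. $\square$

**Lemma 3.7.** *If $\psi$ is admissible, then $\Lambda(\psi_8)\le1$.*

*Proof.* Fix a trace and let $X:=\frac1B\sum_t\psi_8(\eta_t)c_t(\xi_t)$. Let $I:=\{t:\eta_t<1/8\}$ and $s:=|I|/B\le D+1$.

*Case $s\le4$.* Put $d:=\min\{1,D\}$, $b:=\psi(d)$ and $g:=(\psi_8-b)_+$. Then $\psi_8\le b+g$, and $g(\eta_t)=0$ outside $I$. By monotonicity,
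$$M(g)\le\int_0^1g=\frac18\int_0^d(\psi-b).$$
Lemma 3.5 with $h=0$ gives
$$X\le b(D+1)+(\psi(0)-b)+\int_0^d(\psi-b)=\psi(0)+P_\psi(d)+b(D-d).$$
Either $b=\psi(1)$ or $d=D$, so (A2) yields $X\le1$.

*Case $s>4$.* Put $d:=s-1\in(3,D]$ and $E:=1-\psi(0)-(D-d)\psi(1)$. The rounds outside $I$ contribute at most $(D-d)\psi(1)$ to $X$. It thus suffices to show that $I$ contributes at most $\psi(0)+E$.

By (A2), $P_\psi(d)\le E$. By (A1) and $M(\psi)\ge\psi(1)$,
$$d\,M(\psi)=D\,M(\psi)-(D-d)M(\psi)\le E .$$
Let $g(u):=\psi_8(u)\mathbf 1[u<1/8]$ and $h:=\psi(1/d)$, so that $h\le P_\psi(d)\le E$. We have
$$M(g)\le\frac E{8d},\qquad\int_0^1(g-h)_+=\frac{P_\psi(d)-h}{8d}\le\frac{E-h}{8d},$$
$$\int_0^1\min\{g,h\}^2\le\frac18\int_0^\infty\min\Big\{h,\frac{M(\psi)}u\Big\}^2du=\frac{h\,M(\psi)}4\le\frac{hE}{4d}.$$
Since $s/d\le4/3$, Lemma 3.5 bounds the contribution of $I$ by
$$\psi(0)+\frac E6+\frac{E-h}6+\sqrt{\frac{2hE}3}\le\psi(0)+\frac{2E+h}3\le\psi(0)+E,$$
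where we used $\sqrt{2hE/3}\le h/2+E/3$. $\square$

Theorem 1.1 follows by applying Theorem 3.4 to the profile $\phi_\theta/\Gamma$, with $\xi$ the optimal strategy nearest to $\xi^A$. Applying it to $\psi_8$ proves the second part of Theorem 1.3. Choosing $\delta=1/T$ gives the guarantees in expectation.

## 4 LOWER BOUND

All instances in this section have one resource and full feedback. A *schedule* divides the horizon into epochs $0,\dots,k$. Each epoch occupies a fixed rational fraction of the horizon and has a fixed cost function. We let $T$ grow along values for which all epoch lengths are integers.

Given $\epsilon\in(0,1)$, the *price* of epoch $i$ is $\epsilon^{k-i}$. In the instance $\mathcal I_j$, each epoch $i\le j$ has rewards $f_t=\epsilon^{k-i}c_t$, and all rewards and costs after epoch $j$ are zero. The instances $\mathcal I_0,\dots,\mathcal I_k$ share the same prediction.

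**Lemma 4.1.** *Suppose that, for every $\epsilon$ and every $j$, an algorithm has expected reward at least $\epsilon^{k-j}b_jB-o(T)$ on $\mathcal I_j$. Then $\sum_jb_j\le1$.*

*Proof.* On $\mathcal I_k$, let $y_i$ be the expected cost paid in those rounds of epoch $i$ whose reward is counted. Then $\sum_iy_i\le B$. The instances $\mathcal I_j$ and $\mathcal I_k$ agree through epoch $j$, so the expected reward on $\mathcal I_j$ is
$$\sum_{i\le j}\epsilon^{k-i}y_i\le\epsilon^{k-j}(y_j+\epsilon B).$$
Hence $b_jB\le y_j+\epsilon B+o(T)$. Sum over $j$, let $T\to\infty$, and then let $\epsilon\to0$. $\square$

**Theorem 4.2.** *Every profile that is achievable with full feedback and one resource is admissible.*

*Proof.* An algorithm for $\rho$ gives one for every $\rho'\in(\rho,1)$, by multiplying all costs by $\rho/\rho'$. Conditions (A1) and (A2) are continuous in $D$, and (A2) is continuous in $d$. We may therefore take $\rho$ and $d$ to be rational.

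We measure time and cost in units of $B$, so the horizon is $D+1$ and the budget is 1. Costs not mentioned below are zero. Suppose that a strategy $\xi$ stays within budget through epoch $j$ and spends $w$ in that epoch. In Lemma 4.1 we may then take $b_j=\psi(1)w$. If $\xi$ is optimal for $\mathcal I_j$, we may take $b_j=\psi(\mathrm{err}(\xi))w$.

*Proof of (A2).* Let $s:=\max\{1,d\}$ and $z:=\min\{1,d\}$, so that $s+z=1+d$. The prediction puts mass $1/s$ on an action $a_1$ and the rest on an action $a_2$. For an integer $N$, use the following schedule.

- Epoch 0 has length $s$, and $a_1$ costs 1.
- Epochs $1,\dots,N$ have length $z/N$ each, and both $a_1$ and $a_2$ cost 1.
- The remaining time $D-d$ is cut into epochs of length at most 1. In each of them, one new action costs 1.

On $\mathcal I_0$, the prediction spends the whole budget at the only available price. It is optimal, so $b_0=\psi(0)$.

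For $1\le j\le N$, put $z_j:=jz/N$. Consider the strategy with mass $(1-z_j)/s$ on $a_1$ and the rest on $a_2$. In each of the epochs $1,\dots,j$ it spends $z/N$, the most that any strategy can. It spends the rest of the budget in epoch 0, which has the lowest price. It is therefore optimal for $\mathcal I_j$. Its distance from the prediction is $z_j/s$, so $b_j=\psi(z_j/s)\,z/N$.

In each later epoch we use the strategy that always plays the new action. These epochs contribute $(D-d)\psi(1)$ in total. As $N\to\infty$, the sum $\sum_{j=1}^Nb_j$ tends to $s\int_0^{z/s}\psi=P_\psi(d)$. Lemma 4.1 now gives (A2).

*Proof of (A1).* If $u\le1/D$, monotonicity gives $Du\psi(u)\le P_\psi(D)$, and (A1) follows from (A2) with $d=D$. Let $u>1/D$. Approximating $u$ from below, we may assume that it is rational. The prediction is a single action $a_0$. Put $\omega:=(D-1/u)/N$ and use the following schedule.

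- Epoch 0 has length $1/u$, and actions $a_1,\dots,a_N$ all cost 1.
- Epoch $j\in[N]$ has length $\omega$, and only $a_j$ costs 1.
- Epoch $N+1$ has length 1, and only $a_0$ costs 1.

On $\mathcal I_0$, the strategy $ua_1+(1-u)a_0$ spends the whole budget and is optimal, so $b_0=\psi(u)$. On $\mathcal I_{N+1}$, the prediction spends the whole budget at the highest price, so $b_{N+1}=\psi(0)$.

For $j\in[N]$, let $\nu:=1/(1/u+\omega)\le u$. The strategy $\nu a_j+(1-\nu)a_0$ spends $\nu\omega$ in epoch $j$ and $1-\nu\omega$ in epoch 0. We claim that it is optimal for $\mathcal I_j$. Take any strategy, let $Q$ be its mass on $a_1,\dots,a_N$, and let $Y$ be what it spends in epochs $1,\dots,j$ before stopping. Then $Y\le Q\omega$. If $Y>0$, the strategy has completed epoch 0, so also $Q/u+Y\le1$. Together these give $Y\le\nu\omega$. The amount $Y$ earns at most the price of epoch $j$, and at most $1-Y$ is spent at the price of epoch 0. This proves the claim, and we may take $b_j=\psi(u)\nu\omega$.

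Lemma 4.1 gives
$$\psi(0)+\psi(u)\big(1+\nu(D-1/u)\big)\le1 .$$
As $N\to\infty$ we have $\nu\to u$, which yields (A1). $\square$

This completes the proof of Theorem 1.3.

*Proof of Theorem 1.2.* Suppose that the algorithm is $1/x$-competitive whenever the error is at most $\eta$. It then achieves the profile equal to $\max\{\kappa,x\}$ at 0, to $x$ on $(0,\eta]$, and to 0 beyond. By (A1), $D\eta x\le1-\kappa=Dr$, so $1/x\ge\eta/r$. $\square$

The first consequence of Theorem 1.3 is that algorithms with the optimal consistency–robustness trade-off are brittle.

**Corollary 4.3.** *If an achievable profile has $\psi(0)\ge\kappa$ and $\psi(1)\ge r$, then $\psi(u)=r$ for all $u>0$.*

*Proof.* With $d:=\min\{u,D\}$, condition (A2) gives $1\ge\kappa+d\psi(u)+(D-d)r=1+d(\psi(u)-r)$. $\square$

The next consequence shows how much smoothness a small departure from that trade-off buys.

**Corollary 4.4.** *Let $\pi=1/2$ and $\rho\le\epsilon\le1/4$. Consider the achievable profiles with $\psi(0)\ge(1-\epsilon)\kappa$ and $\psi(1)\ge(1-\epsilon)r$. The best factor $F$ for which such a profile has $1/\psi\le F\cdot R$ on all of $[0,1]$ lies between $\frac13\ln(1/\epsilon)$ and $11\ln(1/\epsilon)$.*

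*Proof.* Let $G:=\ln(1/\epsilon)\ge1$. For the lower bound, take $d:=\epsilon/\rho\in[1,D]$, so that $dr=\epsilon/2$. Condition (A2) gives $P_\psi(d)\le1-(1-\epsilon)(1-dr)\le3\epsilon/2$. Since $\eta_0\le\rho$, we have $\psi(u)\ge r/(Fu)$ on $[\rho,\rho/\epsilon]$. Hence $P_\psi(d)\ge\epsilon G/(2F)$, and $F\ge G/3$.

For the upper bound, take
$$\psi(u):=(1-\epsilon)\max\big\{r,\ \min\{\kappa,\ r/(Gu)\}\big\}.$$
Condition (A1) holds because $\psi\le1/R$. Condition (A2) reads $P_\psi(d)\le\epsilon+d\psi(1)$. For $\alpha\in[\epsilon,1]$, the set $\{\psi>\alpha\}$ has length at most $\psi(1)/(G\alpha)$, so $\int_0^1(\psi-\epsilon)_+\le\psi(1)$. This proves (A2) for $d\ge1$. The case $d<1$ follows because $P_\psi(d)-d\psi(1)$ is non-decreasing on $[0,1]$. By Theorem 1.3, $\psi_8$ is achievable, and $1/\psi_8\le8GR/(1-\epsilon)\le11GR$. $\square$

Finally, for guarantees against every strategy, the load condition of Theorem 3.4 is also necessary. In this sense Algorithm 1 is exactly optimal for each individual prediction.

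**Proposition 4.5.** *Fix $A$, $\xi^A$ and $\rho$. Suppose that a full-feedback algorithm has expected reward at least $\psi(\mathrm{err}(\xi))V(\xi)-o(T)$ for every instance and every $\xi$. Then $\Lambda(\psi)\le1$ for every horizon.*

*Proof.* Given a trace with horizon $T_0$, turn each round $t$ into an epoch of $T/T_0$ rounds with costs $c_t$. The strategy $\xi_t$ stays within budget through this epoch and spends a fraction $c_t(\xi_t)/(\rho T_0)$ of the budget in it. Apply Lemma 4.1 with $b_t=\psi(\mathrm{err}(\xi_t))\,c_t(\xi_t)/(\rho T_0)$. $\square$

## 5 CONCLUSIONS

A prediction with error $\eta$ reduces the competitive ratio of adversarial BwK to $\Theta(1+\eta/\rho)$, and one bandit algorithm attains this for all $\eta$ at once. Conditions (A1) and (A2) describe which combinations of consistency, smoothness and robustness are possible, up to a factor 8 in the error.

It remains open to find an explicit description without this factor. We have also not analyzed the running time of the projection in Algorithm 1, and a fast implementation would be useful.
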